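# Measuring Ambiguity: How Many Annotators Show That Average-$K$ Beats Top-$K$?

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$K$ classifier returns $K$ labels for every input, while an average-$K$ classifier returns $K$ labels on average. The difference between their optimal error rates is called the adaptive gain. Its known characterization uses exact class probabilities, which data sets do not contain. This paper determines how much of the gain can be seen from $N$ inputs with $m$ independent labels each. For $N\ge m^2$ and any number of classes $C\ge 8K$, the minimax error is, up to absolute constants,
$$\min\Big\{1,\ \frac{\sqrt K}{m}+\sqrt{\frac{K}{m\log N}}\Big\}.$$
The lower bound already holds for testing whether the gain is exactly zero. With unlimited inputs, accuracy $\varepsilon$ therefore takes $\Theta(\sqrt K/\varepsilon)$ annotators, which can be far fewer than $K$. The upper bound rests on a sharp approximation theorem: on a simplex of any dimension, the sum of the $K$ largest coordinates is within $O(\sqrt K/m)$ of a polynomial of degree $m$.

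## 1 Introduction

Suppose that a plant identification service can afford to show $K$ species per photograph. It may show exactly $K$ each time, or shorten the list on clear photographs and lengthen it on ambiguous ones. Before choosing, its designer would like to know whether the second option helps.

Lorieul, Joly and Shasha (2021) answered this question for known class probabilities. They characterized the tasks on which the adaptive gain vanishes, and bounded it from below by quantities called straddle strengths. They illustrated the gain on CIFAR-10H (Peterson et al., 2019), where 10,000 images have about 50 human labels each.

Such labels only sample the class probabilities. We ask how far the characterization can be turned into a criterion that is checkable from them. One might expect to need at least $K$ labels per input, since otherwise no input can display its $K$ best classes. We show that the right scale is $\sqrt K$.

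We first formalize the problem and give two examples. We then construct tasks whose gain is invisible, prove the approximation theorem, and derive an estimator that matches the lower bound.

## 2 Related Work

*Set-valued classification* with a constraint on the average size was studied by Denis and Hebiri (2017) and Chzhen, Denis and Hebiri (2021). They estimate the optimal classifier. Our target is its advantage over top-$K$.

*Estimating the Bayes error from repeated labels* was studied in the binary case by Ishida et al. (2023) and Ushio, Ishida and Sugiyama (2025). The latter bound the bias of label frequencies by $O(m^{-1/2})$.

The closest work concerns *populations of parameters*. For $N$ coins tossed $m$ times each, Tian, Kong and Valiant (2017) recover the law of the biases with Wasserstein error $\Theta(1/m)$ when $N$ is large. Their multivariate extension uses a Jackson inequality whose constant depends on the dimension. Vinayak et al. (2019) obtain the scalar rate $1/m+(m\log N)^{-1/2}$ for $m\le N^{2/9-\epsilon}$. A recent preprint (arXiv:2612.48663) gives minimax rates for threshold functionals of a scalar parameter.

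Our general strategy is the duality between polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016). We localize with a pilot sample, as do Han, Jiao and Weissman (2018). Composing approximations without logarithmic loss is in the spirit of Høyer, Mosca and de Wolf (2003) and Sherstov (2013), and building polynomials like algorithms follows Sherstov (2018).

The top-$K$ mass is not a sum of scalar functions of the class probabilities, and zero gain is a constraint on their joint support. To our knowledge, these works therefore give neither the dependence on $K$ nor a lower bound for testing top-$K$ optimality.

## 3 From Known Ambiguity to Repeated Labels

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 3.1 Top-$K$ and Average-$K$ Classification

Let $\mathcal P_C$ be the probability simplex on $C>K$ classes. A *task* consists of a law for the input $X\in[0,1]$ and a measurable map $x\mapsto\eta(x)\in\mathcal P_C$. Write $\tilde\eta_1\ge\dots\ge\tilde\eta_C$ for the sorted coordinates, and set
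$$T_K(\eta)=\sum_{k\le K}\tilde\eta_k,\qquad \Phi(t,\eta)=Kt+\sum_i(\eta_i-t)^+\quad(t\ge0).$$
The function $\Phi$ is convex in $t$. Its minimum is $T_K(\eta)$, attained at $t=\tilde\eta_K$ (see, e.g., Ogryczak and Tamir, 2003).

The optimal top-$K$ accuracy is $\mathbb E\,T_K(\eta(X))$. A classifier of average size at most $K$ has accuracy at most $\mathbb E\,\Phi(t,\eta(X))$ for every $t$. Thresholding $\eta$, with ties broken to meet the budget, gives equality at its threshold. The *adaptive gain* is thus
$$\Delta_K=\min_{t\ge0}\mathbb E\,\Phi(t,\eta(X))-\mathbb E\,T_K(\eta(X)).\tag{1}$$
The minimum is attained in $[0,1/K]$, because $\Phi(0,\eta)=1$ and $\Phi(t,\eta)\ge Kt$.

We use two results of Lorieul et al. (2021, Sections 5 and 6). First,
$$\Delta_K=0\iff\exists\lambda:\ \tilde\eta_K(X)\ge\lambda\ge\tilde\eta_{K+1}(X)\ \text{ almost surely}.\tag{2}$$
Second, for $K\le C/2$ and an independent copy $X'$ of $X$,
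$$\Delta_K\ge\sum_{k=1}^K\mathbb E\big(\tilde\eta_{K+k}(X)-\tilde\eta_{K+1-k}(X')\big)^+.\tag{3}$$
The terms of this sum are the straddle strengths.

### 3.2 Repeated Labels

We observe independent inputs $X_1,\dots,X_N$ and, for each $X_j$, $m$ independent labels drawn from $\eta(X_j)$. No smoothness of $\eta$ is assumed.

The label frequencies satisfy $\mathbb E\|\hat\eta-\eta\|_2^2\le1/m$. By Cauchy–Schwarz, substituting them for $\eta$ changes each optimal accuracy by at most $\sqrt{K/m}$. This baseline guarantee is informative only when $m>K$.

### 3.3 Contributions

We address three questions.

1. How large a gain can be mistaken for no gain at all?
2. How well can polynomials approximate $T_K$ when $K$ and $C$ are large?
3. How accurately can the gain be estimated?

Sections 5, 6 and 7 answer them in turn. Together they give the following result.

**Theorem 1 (Minimax rate for the adaptive gain).** *Let $K,m\ge1$, $C\ge8K$ and $N\ge\max\{2,m^2\}$. Then*
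$$\inf_{\hat\Delta}\ \sup_{\rm tasks}\ \mathbb E|\hat\Delta-\Delta_K|\ \asymp\ r:=\min\Big\{1,\ \frac{\sqrt K}{m}+\sqrt{\frac K{m\log N}}\Big\}.$$
*The upper bound holds for every $C>K$, and for each of the two optimal error rates separately.*

## 4 Introductory Examples

**Example 1.** Let $C=3$ and $K=2$. In a first task, half of the inputs are unambiguous, with a uniformly chosen class, and the other half have $\eta=(\frac13,\frac13,\frac13)$. The gain is $1/6$. In a second task, $\eta$ is a random permutation of $(p,1-p,0)$, where $p^2+(1-p)^2=2/3$. The gain is zero.

Both tasks are symmetric in the classes, and in both, two annotators agree with probability $2/3$. Pairs of labels therefore have the same law.

**Example 2.** Fix $\lambda,s>0$ and put $\mu=\lambda+s$. For $z\ge0$, consider two classes with weights
$$V^\pm(z)=\big(\sqrt{\mu+z/4}\pm\sqrt{z/4}\big)^2.\tag{4}$$
Their sum is $2\mu+z$ and their product is $\mu^2$. At $z=0$ both equal $\lambda+s$. We always have $V^+\ge\mu$. Since $(\lambda-V^+)(\lambda-V^-)=s^2-\lambda z$,
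$$V^-(z)\le\lambda\iff z\ge s^2/\lambda.\tag{5}$$

A shift of only $s^2/\lambda$ in $z$ thus removes an excess of $s$ above the threshold. We will see that $m$ moments cannot resolve shifts of order $m^{-2}$ near zero. For $\lambda\asymp1/K$, this suggests that $K$ such pairs can hide a gain of $Ks\asymp\sqrt K/m$.

## 5 When Is the Adaptive Gain Invisible?

### 5.1 A Lower Bound for Testing

**Theorem 2.** *Let $K,m,N\ge1$ and $C\ge8K$.*

*(a) There are two tasks under which the $m$ labels of a random input have the same law, one with $\Delta_K=0$ and one with $\Delta_K\ge\frac1{900}\min\{1,\sqrt K/m\}$.*

*(b) Let $L=\min\{m,\lceil\log_2(2NK)\rceil\}$ and $\varepsilon=\frac1{1800}\min\{1,\sqrt{K/(mL)}\}$. For every test of $\Delta_K=0$ against $\Delta_K\ge\varepsilon$, the two worst-case error probabilities sum to at least $0.9$. The test may use the inputs as well as the labels.*

### 5.2 Discussion of Theorem 2

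We certify the positive gain through (3), so the straddle strengths are just as invisible as the gain.

The difficulty is to fit $K$ copies of Example 2 into the simplex. Conditioning on their total mass would destroy the equality of moments, and rescaling them toward zero would destroy (2). We instead use a stick-breaking scheme that contracts each pair toward the threshold $\lambda$.

### 5.3 Proof of Theorem 2

**Lemma 3.** *For every integer $L\ge1$, there are finitely supported laws $\xi_0,\xi_1$ on $[0,1]$ with equal moments up to order $L$ and mean at most $2/L^2$, such that $\xi_0$ is supported in $[1/(9L^2),1]$ and $\xi_1(\{0\})\ge1/2$.*

**Proof.** Let $x_0,\dots,x_{2L}$ be the extremal points of the Chebyshev polynomial of degree $2L$ on $[1/(9L^2),1]$. Let $\ell_j$ be the Lagrange weights for evaluation at $0$. They sum to $1$ and alternate in sign, so interpolating that Chebyshev polynomial gives
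$$\sum_j|\ell_j|=\cosh\big(4L\operatorname{artanh}\tfrac1{3L}\big)\le\cosh\tfrac32<3.$$
In particular $\sum_j\ell_j^+\le2$.

Define a polynomial $F$ of degree $L-1$ by $F(\sin^2\theta)=\big(\frac{\sin L\theta}{L\sin\theta}\big)^2$. Then $F(0)=1$, and on $[0,1]$ we have $0\le F\le1$ and $xF(x)\le L^{-2}$. With $w_j=\ell_jF(x_j)$, every polynomial $P$ of degree at most $L$ satisfies $P(0)=\sum_jw_jP(x_j)$.

Put $Z=\sum_jw_j^+=1+\sum_jw_j^-\in[1,2]$. The required laws are
$$\xi_0=\frac1Z\sum_jw_j^+\delta_{x_j},\qquad \xi_1=\frac1Z\Big(\delta_0+\sum_jw_j^-\delta_{x_j}\Big).\qquad\blacksquare$$

**Construction.** Padding with zeros reduces the theorem to $C=8K$. For an integer $1\le L\le m$, set
$$\lambda=\frac1{8K},\qquad b=\min\Big\{\frac L{40m},\ \lambda L^2\Big\},\qquad s=\frac{\sqrt{\lambda b}}{3L}\le\frac\lambda3.$$
Given $z_1,\dots,z_K\in[0,\frac12]$, let $\tau_i=\prod_{j<i}(1-2z_j)$. Give the $i$th pair of classes the probabilities
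$$(1-\tau_i)\lambda+\tau_iV^\pm(z_i),$$
in an independent uniformly random order.

This pair has mass $2\lambda+\tau_i(2s+z_i)$, and $\sum_i\tau_iz_i\le1/2$ by telescoping. The total mass of the pairs therefore lies in $[1/4,1]$. Split the remainder equally among the other $6K$ classes, each of which receives at most $\lambda$.

For $a\in\{0,1\}$, define a law $\pi_a$ on $\mathcal P_C$ as follows. With probability $1/2$, take the uniform vector $(\lambda,\dots,\lambda)$. Otherwise use the construction above, with the $z_i/b$ drawn independently from $\xi_a$.

**The gains.** Under $\xi_0$, every $z_i\ge b/(9L^2)=s^2/\lambda$. By (5), every vector in the support of $\pi_0$ satisfies $\tilde\eta_K\ge\lambda\ge\tilde\eta_{K+1}$. Any task taking values in this support has zero gain, by (2).

Let $W(\eta)=\sum_{k=1}^K(\tilde\eta_{K+k}-\lambda)^+$. Restricting (3) to uniform $\eta(X')$ gives, for any task,
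$$\Delta_K\ge\mathbb P[\eta(X)\text{ is uniform}]\cdot\mathbb E\,W(\eta(X)).\tag{6}$$
If $n_0$ of the $z_i$ vanish, at least $K+n_0$ coordinates are at least $\lambda+s\tau_{K+1}$. Hence
$$W\ge s\sum_i\mathbf 1_{z_i=0}\prod_{j\ne i}(1-2z_j).$$
Since $\mathbb Ez_j\le2b/L^2\le1/(4K)$, each summand has mean at least $1/4$ under $\xi_1$. Thus $\mathbb E_{\pi_1}W\ge sK/8$, and under $\pi_1$ the right side of (6) is at least
$$\frac{sK}{16}\ge\frac1{900}\min\Big\{1,\sqrt{\frac K{mL}}\Big\}.\tag{7}$$

**The laws of the labels.** Fix all the randomness except $z=z_i$ and the order of the $i$th pair. Let $p(z)$ be the vector of probabilities of the $C^m$ label sequences, averaged over that order.

Every coordinate of $\eta$ is affine in $(V^+,V^-)$, because $z=V^++V^--2\mu$. Each entry of $p$ is therefore a symmetric polynomial of degree at most $m$ in $(V^+,V^-)$. As their product is constant, $p(z)=\sum_{l\le m}p_lz^l$.

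If $L=m$, changing the law of $z_i/b$ from $\xi_0$ to $\xi_1$ leaves $\mathbb E\,p(z_i)$ unchanged. Doing so for each $i$ in turn, and using (7), proves (a).

For $L<m$, let $z$ be complex. Formula (4) gives $|V^+|+|V^-|\le2\mu+|z|$. Each coordinate outside the pair equals $\eta_k(0)+2z\big(\eta_k(\frac12)-\eta_k(0)\big)$. Consequently $\sum_k|\eta_k(z)|\le1+5|z|$, and $\|p(z)\|_1\le e^{5m|z|}$.

Cauchy's formula on the circle of radius $L/(5m)$ yields $\|p_l\|_1b^l\le e^L8^{-l}$. Changing the law of one $z_i$ therefore changes the label law in $\ell_1$ by at most $e^L\sum_{l>L}8^{-l}\le2^{-L}/7$. With $L$ as in (b), the laws of $N$ independent label tuples under $\pi_0$ and $\pi_1$ are within $1/28$ in total variation.

**The inputs.** Let $X$ be uniform, split $[0,1]$ into $M$ equal cells, and draw the value of $\eta$ on each cell independently from $\pi_a$. For $a=0$, the gain is always zero. For $a=1$, it exceeds $\varepsilon$ with probability tending to one as $M\to\infty$, by (6), (7) and the law of large numbers.

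Except with probability $N^2/M$, the inputs fall in distinct cells. Given any such inputs, the label tuples have the product laws just compared. Letting $M\to\infty$ shows that the two errors sum to at least $27/28$, which proves (b). $\blacksquare$

## 6 Quantifying the Degree of the Top-$K$ Mass

The expectations of statistics of $m$ labels are exactly the polynomials of degree at most $m$ in $\eta$. Let $e(m,K,C)$ be the least uniform error of such a polynomial as an approximation to $T_K$ on $\mathcal P_C$.

**Theorem 4.** *For all $C>K$, $e(m,K,C)\lesssim\min\{1,\sqrt K/m\}$. For $C\ge9K$, the reverse inequality also holds.*

### 6.1 A Localized Statement

For finite $N$ we must also control the size of the statistics. Throughout this section, fix $\beta\ge1$ and a nonempty set $\Omega\subseteq\mathcal P_C$ such that
$$\big|\sqrt{\eta_i}-\sqrt{\eta'_i}\big|\le\beta^{-1/2}\qquad\text{for all }\eta,\eta'\in\Omega\text{ and all }i.\tag{8}$$
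When $\beta=1$, the whole simplex qualifies.

**Definition 5 (Cost).** A polynomial $P$ has *cost* at most $M$ if it is the expectation, for every $\eta\in\mathcal P_C$, of a statistic that uses at most $M$ labels and is bounded in absolute value by $e^{M/\beta}$. We write $\operatorname{cost}_\alpha(f)$ for the least cost of a polynomial within $\alpha$ of $f$ on $\Omega$.

Cost bounds degree. Using disjoint labels for products and shared labels for sums gives
$$\operatorname{cost}(PQ)\le\operatorname{cost}P+\operatorname{cost}Q,\qquad \operatorname{cost}\Big(\sum_ic_iP_i\Big)\le\max_i\operatorname{cost}P_i+\beta\log^+\sum_i|c_i|.\tag{9}$$

**Proposition 6.** *For $0<\varepsilon\le1$,*
$$\operatorname{cost}_\varepsilon(T_K)\lesssim\frac{\sqrt{\beta K}}\varepsilon+\beta\sqrt{\log(2/\varepsilon)}.$$

We first approximate $\Phi(t,\cdot)$ for fixed $t$. We then build polynomial tests for its slope and use them to select a nearly optimal $t$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

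### 6.2 Additive Statistics

The coefficient estimate in the next proof is a variant of Lemma 4.4 of Vinayak et al. (2019), without their polynomial prefactor.

**Lemma 7.** *Let $\nu\in\{2,8\}$, $d\ge1$ and $0<\alpha\le1$. Let $f$ be smooth and even on $[-1,1]$, with $|f|\le1$ and $|f^{(\nu)}|\lesssim d^\nu$. Then $\sum_i\eta_if(\sqrt{\eta_i})$ is within $\alpha$, on all of $\mathcal P_C$, of a polynomial of cost $\lesssim\beta+\sqrt\beta\,d\,\alpha^{-1/\nu}$.*

**Proof.** Jackson's theorem and symmetrization give a polynomial $p$ of degree at most $n$, with $1\le n\lesssim d\alpha^{-1/\nu}$, such that $|p(y)-f(\sqrt y)|\le\alpha$ on $[0,1]$. Let $k=\lceil6n\sqrt\beta\rceil$ and write
$$p(y)=\sum_{j=0}^ka_j\binom kjy^j(1-y)^{k-j}.$$
Draw $k+1$ labels and output $a_j$, where $j$ counts the later labels equal to the first. The expectation is $\sum_i\eta_ip(\eta_i)$. It thus suffices to prove $|a_j|\lesssim e^{3n^2/(2k)}$.

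For $j\in\{0,k\}$ this follows from $|p|\le2$. Otherwise put $y=j/k$, $w=1-y+ye^{\mathrm i\varphi}$ and $\zeta=ye^{\mathrm i\varphi}/w$. Extracting the $j$th Fourier coefficient of $w^kp(\zeta)$ gives
$$|a_j|\binom kjy^j(1-y)^{k-j}\le\frac1{2\pi}\int_{-\pi}^\pi|w|^k|p(\zeta)|\,d\varphi.$$
Define $G\ge0$ by $\cosh G=|\zeta|+|1-\zeta|=1/|w|$. Bernstein's inequality on ellipses gives $|p(\zeta)|\le2e^{nG}$. As $\log\cosh G\ge\min\{G,G^2\}/3$ and $k\ge6n$, we have $|w|^{k/2}e^{nG}\le e^{3n^2/(2k)}$.

The remaining factor satisfies $|w|^{k/2}\le e^{-ky(1-y)\sin^2(\varphi/2)}$, so its integral is $\lesssim(ky(1-y))^{-1/2}$. By Stirling's formula, the binomial probability on the left has this same order. $\blacksquare$

**Lemma 8.** *Let $0<\varepsilon\le1$, $h=\varepsilon/K$ and $t\in[0,2/K]$. There is a polynomial $Q_t$ of cost $\lesssim\beta+\sqrt{\beta K}/\varepsilon$ such that, on $\mathcal P_C$,*
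$$\Phi(t+2h,\eta)-3\varepsilon\le Q_t(\eta)\le\Phi(t,\eta)+\varepsilon.$$

**Proof.** Let $R(y)=\int_0^y\psi((v-t-h)/h)\,dv$. Then $Kt+\sum_iR(\eta_i)$ lies between $\Phi(t+2h,\eta)-2\varepsilon$ and $\Phi(t,\eta)$.

The function $f(x)=R(x^2)/x^2$ takes values in $[0,1]$ and vanishes for $x^2\le h$. With $y=x^2$,
$$|f''(x)|=\big|4R''(y)-6R'(y)/y+6R(y)/y^2\big|\lesssim1/h.$$
Apply Lemma 7 with $\nu=2$, $d=h^{-1/2}$ and $\alpha=\varepsilon$. $\blacksquare$

### 6.3 Testing the Slope

Let $H_l$ be the Chebyshev polynomial defined by $H_l(\cos\theta)=\cos l\theta$. Its Lipschitz constant is $l^2$, but composing with it multiplies the cost only by $O(l)$.

**Lemma 9.** *Suppose that $|u|\le1$ on $\Omega$, that $d\ge\beta$, and that $\operatorname{cost}_\alpha(u)\le d\alpha^{-1/8}$ for all $\alpha\in(0,1]$. Then $\operatorname{cost}_\alpha(H_l(u))\le48\,l\,d\,\alpha^{-1/8}$ for all $l\ge1$ and $\alpha\in(0,1]$.*

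**Proof.** Set $M_k(\alpha)=2\beta+\max_{0\le l\le2^k}\operatorname{cost}_\alpha(H_l(u))$. For $l\le2^{k+1}$, we have $H_l(u)=2vw-H_{l\bmod2}(u)$, where $v=H_{\lceil l/2\rceil}(u)$ and $w=H_{\lfloor l/2\rfloor}(u)$.

Let $p,q$ approximate $v,w$ within $\sqrt\alpha/4$. Let $p',q',p''$ approximate $v,w,H_{l\bmod2}(u)$ within $\alpha/16$. The identity
$$vw=pw+qv-pq+(v-p)(w-q)$$
shows that $2(pq'+qp'-pq)-p''$ is within $\alpha$ of $H_l(u)$. By (9) and $\log7\le2$,
$$M_{k+1}(\alpha)\le M_k(\alpha/16)+M_k(\sqrt\alpha/4).$$

Write $U=\alpha^{-1/8}\ge1$ and $a_k=(7/4)^k$. The two arguments on the right correspond to $\sqrt2\,U$ and $2^{1/4}\sqrt U$, whose sum is at most $\frac74U+2$. Starting from $M_0(\alpha)\le3dU$, induction gives
$$M_k(\alpha)\le3d\big(a_kU+8(2^k-a_k)\big)\le24\cdot2^kdU.$$
Choose $k$ with $l\le2^k<2l$. $\blacksquare$

For $t\ge0$, let $D(t)=K-\#\{i:\eta_i>t\}$ be the right derivative of $\Phi(\cdot,\eta)$. Put $D(t)=-\infty$ for $t<0$.

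**Lemma 10.** *Let $t_0<t_1$ and $b_0<b_1$ be real, let $j\ge1$ be an integer, and set*
$$\Omega_1=\{\eta\in\Omega:D(t_0)\ge b_1\},\qquad\Omega_0=\{\eta\in\Omega:D(t_1)\le b_0\}.$$
*There is a polynomial $q$ with $0\le q\le1$ on $\Omega$, $q\ge1-16^{-j}$ on $\Omega_1$, and $q\le16^{-j}$ on $\Omega_0$. Both $q$ and $1-q$ have cost*
$$\lesssim\frac{j\sqrt{\beta(K+|b_0|)}}{(t_1-t_0)(b_1-b_0)}.$$

**Proof.** If either set is empty, take the constant $0$ or $1$. Otherwise $t_0\ge0$ and $0\le a<a'$, where $a=K-b_1$ and $a'=K-b_0$.

Put $t=(t_0+t_1)/2$ and $\rho=(t_1-t_0)/2\le t$. For $\eta\in\Omega_1$ and $\eta'\in\Omega_0$, counting coordinates gives an index $i$ with $\eta_i\le t_0$ and $\eta'_i>t_1$. Hence $t<1$, and (8) implies
$$\rho/\sqrt t\le\sqrt{t_1}-\sqrt{t_0}\le\beta^{-1/2}.$$
In particular $d:=\sqrt{\beta t}/\rho\ge\beta$.

Let $F=\sum_i\psi((\eta_i-t)/\rho)$. Then $0\le tF\le1$, with $F\le a$ on $\Omega_1$ and $F\ge a'$ on $\Omega_0$. The function $u=1-2tF$ has the form of Lemma 7, with
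$$f(x)=1-\frac{2t}{x^2}\,\psi\Big(\frac{x^2-t}\rho\Big).$$
This $f$ is constant for $x^2\le t$, and the factor $\psi$ varies only for $t\le x^2\le2t$. Since $\rho\le t$, differentiation gives $|f^{(8)}|\lesssim(\sqrt t/\rho)^8$. Lemmas 7 and 9 therefore yield $\operatorname{cost}_\alpha(H_l(u))\lesssim ld\alpha^{-1/8}$.

The angle $\theta=\arccos u$ is at most $\theta_-=2\arcsin\sqrt{ta}$ on $\Omega_1$, and at least $\theta_+=2\arcsin\sqrt{ta'}$ on $\Omega_0$. The gap satisfies
$$\gamma:=\theta_+-\theta_-\ge\sqrt t\,(b_1-b_0)/\sqrt{a'}.$$
Take the Fejér mean $\sum_{l=0}^nc_l\cos l\theta$ of the indicator of $\{|\theta|\le(\theta_-+\theta_+)/2\}$. It takes values in $[0,1]$, with $|c_0|\le1$ and $|c_l|\le1/l$. For a suitable $n\asymp1/\gamma$, it is within $1/20$ of $1$ on $\Omega_1$ and of $0$ on $\Omega_0$.

For $l\ge1$, replace $\cos l\theta=H_l(u)$ by an approximation within $l/(20n)$. Each costs $\lesssim ld(n/l)^{1/8}\le nd$, and the total added error is at most $1/20$. By (9), the resulting polynomial $q_0$ costs $\lesssim nd$.

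Now $q_1=(q_0+0.05)/1.1$ lies in $[0,1]$ on $\Omega$, exceeds $0.85$ on $\Omega_1$, and is below $0.15$ on $\Omega_0$. Let $q$ be the probability that a majority of $O(j)$ independent coins of bias $q_1$ are heads. Hoeffding's inequality gives the required accuracy. By (9), the cost is $\lesssim jnd\lesssim j\sqrt{\beta a'}/(\rho(b_1-b_0))$. $\blacksquare$

### 6.4 Selecting a Threshold

Write $g(t)=\Phi(t,\eta)-T_K(\eta)\ge0$. Lemma 10 trades precision in the threshold against precision in the slope. The right trade depends on the width of $\{g\le\varepsilon\}$, which varies with $\eta$, so we try all widths at once.

**Lemma 11.** *Let $0<\varepsilon\le1$ with $\Lambda:=\sqrt{K/\beta}/\varepsilon\ge1$. There is a family of $\lesssim\Lambda+\log(2/\varepsilon)$ thresholds $c_i\in[0,2/K]$, with polynomials $w_i$ of cost $\lesssim\beta\Lambda$, such that on $\Omega$,*
$$w_i\ge0,\qquad\sum_iw_i\ge\frac12,\qquad\sum_iw_i\Big(1+\frac{g(c_i)}\varepsilon\Big)\le A_0.$$
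*Here $A_0\ge1$ is an absolute constant.*

**Proof.** A *candidate* is a pair $(c,\rho)$, where $\rho\in[\varepsilon/(12K),1/K]$ is a power of two and $c\in\rho\mathbb Z\cap[0,2/K]$ is within $12\rho$ of $\tilde\eta_K$ for some $\eta\in\Omega$.

Sorting preserves (8), and $\tilde\eta_K\le1/K$. Thus $\tilde\eta_K$ varies by at most $2/\sqrt{\beta K}$ on $\Omega$. Each $\rho$ contributes at most $25+2/(\rho\sqrt{\beta K})$ candidates, and summing over $\rho$ gives the stated count.

Fix a candidate and put $\delta=\varepsilon/\rho$ and $R_j=12\cdot2^j\rho$. At each level $j\ge0$, consider four tests.

| Test | Pass condition | Fail condition |
|---|---|---|
| 1 | $D(c+R_j)\ge\delta/12$ | $D(c+2R_j)\le\delta/24$ |
| 2 | $D(c-R_j)\le-\delta/12$ | $D(c-2R_j)\ge-\delta/24$ |
| 3 | $D(c+2\rho)\le2^j\delta$ | $D(c+\rho)\ge2^{j+1}\delta$ |
| 4 | $D(c-\rho)\ge-2^j\delta$ | $D(c)\le-2^{j+1}\delta$ |

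For each test, Lemma 10 gives a polynomial with values in $[0,1]$ on $\Omega$. It is within $16^{-j-1}$ of $1$ under the pass condition, and within $16^{-j-1}$ of $0$ under the fail condition. In each case $(t_1-t_0)(b_1-b_0)\ge2^{j-1}\varepsilon$ and $|b_0|\le24\cdot2^jK$. The cost is therefore $\lesssim(j+1)2^{-j/2}\beta\Lambda$.

For all large $j$, no fail condition holds anywhere on $\mathcal P_C$, and we use the constant $1$. Let $w_{c,\rho}$ be the product over all tests and levels. Summing the costs shows that it costs $\lesssim\beta\Lambda$.

Now fix $\eta\in\Omega$. Put $t^*=\tilde\eta_K$ and $J=\{t\ge0:g(t)\le\varepsilon\}$. This interval lies in $[0,2/K]$, and $|J|\ge\varepsilon/K$ because $D\le K$.

*Some weight is large.* Choose a power of two $\rho\in(|J|/12,|J|/6]$, and $c\in\rho\mathbb Z$ with $[c-2\rho,c+3\rho]\subseteq J$. This pair is a candidate.

By convexity, $D(c+2\rho)\le\delta$ and $D(c-\rho)\ge-\delta$. Also $D\ge\varepsilon/|J|$ to the right of $J$ and $D\le-\varepsilon/|J|$ to its left, while $c\pm R_j\notin J$. Every pass condition therefore holds, and $w_{c,\rho}\ge1-4\sum_j16^{-j-1}>1/2$.

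*The weights are summable.* For any candidate, let $k$ be the first level at which no fail condition holds. Then $w_{c,\rho}\le16^{-k}$.

Tests 1 and 2 at level $k$ give $|c-t^*|\le24\cdot2^k\rho$. They also show that $g$ increases with slope greater than $\delta/24$ as one moves away from $[c-2R_k,c+2R_k]$. Hence $|J|\le96\cdot2^k\rho$.

Tests 3 and 4 give $|D|<2^{k+1}\delta$ on $[c,c+\rho]$. Thus $g(c)\le|D(c)|\,|c-t^*|\le48\cdot4^k\varepsilon$, and $g\le50\cdot4^k\varepsilon$ on $[c,c+\rho]$. By convexity, contracting this interval toward $t^*$ by the factor $50\cdot4^k$ places it inside $J$. Hence $|J|\ge\rho/(50\cdot4^k)$.

For a given $k$, only $O(k+1)$ values of $\rho$ are therefore possible, each with $O(2^k)$ values of $c$. It follows that
$$\sum_{c,\rho}w_{c,\rho}\Big(1+\frac{g(c)}\varepsilon\Big)\lesssim\sum_{k\ge0}(k+1)\,2^k\,4^k\,16^{-k}\lesssim1.\qquad\blacksquare$$

### 6.5 Proofs of Proposition 6 and Theorem 4

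The ratio $\sum_iw_iQ_{c_i}/\sum_iw_i$ approximates $T_K$ within $O(\varepsilon)$. We remove its denominator by an iteration whose costs form a geometric series.

**Proof of Proposition 6.** Put $\varepsilon_0=\min\{1,\sqrt{K/\beta}\}$, $\kappa=1-1/(4A_0)$ and $\varepsilon_k=\kappa^k\varepsilon_0$. By (8) and Cauchy–Schwarz, $T_K$ varies by at most $2\varepsilon_0$ on $\Omega$. Let $P_0$ be a constant equal to one of its values there.

With $w_i$ and $Q_{c_i}$ given by Lemmas 11 and 8 at accuracy $\varepsilon_k$, define
$$P_{k+1}=P_k+A_0^{-1}\sum_iw_i\,(Q_{c_i}-P_k).$$
Lemma 8 gives $|Q_{c_i}-T_K|\le g(c_i)+3\varepsilon_k$. Hence, on $\Omega$,
$$|P_{k+1}-T_K|\le\Big(1-\frac1{2A_0}\Big)|P_k-T_K|+3\varepsilon_k.$$
By induction, $|P_k-T_K|\le12A_0\varepsilon_k$. Stop at the first $n$ with $12A_0\varepsilon_n\le\varepsilon$. If $n=0$, the cost is zero.

Otherwise let $\Lambda_k=\sqrt{K/\beta}/\varepsilon_k\ge\kappa^{-k}$, $\Lambda=\sqrt{K/\beta}/\varepsilon$ and $\ell=\log(2+\log(1/\varepsilon))$. For $k<n$ we have $\varepsilon_k>\varepsilon/(12A_0)$, so (9) gives
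$$\operatorname{cost}P_{k+1}\le\operatorname{cost}P_k+O\big(\beta(\Lambda_k+\ell)\big).$$
Moreover $\sum_{k<n}\Lambda_k\lesssim\Lambda$ and $n^2\lesssim\kappa^{-n}\lesssim\Lambda$. Thus $n\ell\le n^2+\ell^2\lesssim\Lambda+\sqrt{\log(2/\varepsilon)}$, and the claim follows. $\blacksquare$

**Proof of Theorem 4.** The upper bound follows from Proposition 6 with $\beta=1$ and $\Omega=\mathcal P_C$.

For the lower bound, take $\pi_0,\pi_1$ from Section 5.3 with $L=m$. For $\eta$ in their supports, append $K$ coordinates to form $\eta'=\frac89(\eta,\lambda,\dots,\lambda)\in\mathcal P_{9K}$. Since $\tilde\eta_K\ge\lambda$,
$$W(\eta)=\tfrac98\big(T_{2K}(\eta')-T_{2K}(\eta'/2,\eta'/2)\big)-K\lambda.$$
So $W$ is within $\frac94e(m,2K,18K)$ of a polynomial of degree at most $m$ on these supports.

That polynomial has the same mean under $\pi_0$ and $\pi_1$, whereas $\mathbb E_{\pi_0}W=0$ and $\mathbb E_{\pi_1}W\ge sK/8$. By (7), this settles even budgets. The identity $T_{2K+1}(\frac12,\eta/2)=\frac12+\frac12T_{2K}(\eta)$ settles odd budgets above one. Budget one follows from Bernstein's theorem that the best approximation of $|x|$ on $[-1,1]$ by degree $m$ has error of order $1/m$. $\blacksquare$

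## 7 An Optimal Estimation Procedure

We estimate the two terms of (1) separately. For the top-$K$ term, half of the labels of an input locate a set $\Omega$, and the other half evaluate the polynomial of Proposition 6.

**Proof of Theorem 1, upper bound.** For a large absolute constant $B\ge48$, set
$$L=\min\{m,B\log N\},\qquad\beta=m/L,\qquad\varepsilon=B^2\sqrt{K/(mL)}.$$
Then $1/m\le\varepsilon$. We may assume that $r$ is below a small constant depending on $B$, since otherwise the estimate $0$ suffices. Then $\varepsilon\le B^2r\le1$ and $m$ is large.

The polynomials of Proposition 6 and Lemma 8 have cost $\lesssim\beta\big(L/B^2+\sqrt{\log 2m}\big)$. Also $L\ge\min\{m,2B\log m\}$. Taking first $B$ and then $m$ large makes this cost at most $\beta L/(8B)$. The associated statistics thus use at most $m/2$ labels and are bounded by $N^{1/8}$.

*Average-$K$ accuracy.* Consider the grid $(\varepsilon/K)\mathbb Z\cap[0,2/K]$, which has at most $3m$ points. For each grid point $t$, average the statistic of $Q_t$ over the $N$ inputs. Return the smallest average.

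The slope of $\Phi$ is at most $K$. By Lemma 8, the grid minimum of $\mathbb EQ_t$ is therefore within $3\varepsilon$ of $\min_t\mathbb E\Phi$. By Hoeffding's inequality, the expected largest sampling error on the grid is $\lesssim N^{-3/8}\sqrt{\log6m}$.

*Top-$K$ accuracy.* If $\beta=1$, take $\Omega=\mathcal P_C$ for every input. Otherwise let $\hat\eta$ be the frequencies of the first $\lceil m/2\rceil$ labels of the input, put $x=1/(2\sqrt\beta)$, and take
$$\Omega=\big\{\eta'\in\mathcal P_C:\ |\sqrt{\eta'_i}-\sqrt{\hat\eta_i}|\le x\text{ for all }i\big\}.$$
This set satisfies (8). Apply the statistic of Proposition 6 to the remaining labels, and average over the inputs.

We must bound the probability that $\eta\notin\Omega$ when $\beta>1$. Merge the classes with $\eta_i\le x^2/4$ into $O(\beta)$ groups, each of mass at most $x^2/4$. Treat each of the $O(\beta)$ other classes as its own group. If $\eta\notin\Omega$, some group has mass $p$ and frequency $\hat p$ with $|\sqrt{\hat p}-\sqrt p|>x/2$.

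The binary relative entropy satisfies $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound and $L=B\log N$ then give
$$\mathbb P[\eta\notin\Omega]\lesssim\beta e^{-mx^2/8}=\beta e^{-L/32}\le mN^{-3/2}\le1/N.$$
The bias is thus at most $\varepsilon+O(N^{-7/8})$, and the standard deviation is at most $N^{-3/8}$.

Since $m\le\sqrt N$, we have $N^{-3/8}\sqrt{\log6m}\lesssim(m\log N)^{-1/2}\le r$. Both accuracies, and hence their difference, are estimated with expected error $\lesssim r$. $\blacksquare$

**Proof of Theorem 1, lower bound.** Take $L$ and $\varepsilon$ from Theorem 2(b). Comparing an estimator with $\varepsilon/2$ gives a test, so its worst-case expected error is at least $0.45\,\varepsilon/2$.

If $K>m^2$, then $\varepsilon=1/1800$. Otherwise $K\le N$, so $L\lesssim\min\{m,\log N\}$. In both cases $\varepsilon\gtrsim r$. $\blacksquare$

## 8 Conclusion and Future Work

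We have determined how accurately repeated labels reveal the advantage of average-$K$ over top-$K$. With $o(\sqrt K)$ labels per input, no number of inputs distinguishes zero gain from a constant gain in the worst case. With enough inputs, $O(\sqrt K/\varepsilon)$ labels determine the gain within $\varepsilon$, whatever the number of classes. Reaching the rate $\sqrt K/m$ takes a number of inputs exponential in $m$. With polynomially many, the guarantee for label frequencies can be improved only by a factor of order $\sqrt{\log N}$.

The exact rate remains open for $N<m^2$ and for $K<C<8K$. Our constants are large, and the estimator is designed to establish the rate rather than for practical use. A simpler optimal estimator would be valuable, as would an analysis of annotators whose labels are correlated.
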